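\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\Or}{\mathcal{O}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Off}{\operatorname{Off}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\polar}{\operatorname{polar}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
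\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\title{Local Maxima of the JADE Contrast on the Orthogonal Group\\
at Quadratic Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the local maximizers of the JADE contrast of Cardoso and
Souloumiac, a sample version of the entrywise $\ell_4$ objective on
$\Or(r)$.  The data are $n\ge Cr^2$ observations of an unknown invertible
mixture of $r$ independent sub-Gaussian sources, whose excess kurtoses may have
either sign and are bounded away from zero.  With high probability, every local
maximizer recovers all $r$ sources.  It is either a global maximizer, which
attains the minimax error rate, or close to the product of a global maximizer
and one delocalized reflection.  After a single auxiliary coordinate is
adjoined, every local maximizer is global.  The sample size carries no
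logarithmic factor, and up to logarithms it is the known threshold for
low-degree polynomial algorithms.  Complete dictionary learning in the
Bernoulli--Gaussian model is a special case.  The proof averages rank-two
pivots against the orthostochastic matrix $Q^{\circ2}$ and combines this with a
delocalization bound for the leading eigenmatrices of the sample cumulant.
\end{abstract}

The symbol ``$\circ$'' denotes entrywise products and powers.  We write
$|\cdot|$ for Euclidean norms, and $\norm{\cdot}$ and $\norm{\cdot}_F$ for the
operator and Frobenius norms.  The space $\Sym_r$ of real symmetric matrices
carries the Frobenius inner product.  The diagonal of $X$ is the vector
$\diag X$, the diagonal matrix with entries $z$ is $\Diag z$, and
\[
 \Off X=X-\Diag(\diag X),\qquad x\odot y=\tfrac12(xy^\top+yx^\top).
\]
Row $i$ of $Q$ is $q_i=Q^\top e_i$, and $\polar X=X(X^\top X)^{-1/2}$.

\section{Problem formulation and main result}

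The function $\norm{Q}_4^4=\sum_{i,j}q_{ij}^4$ has no local maximizers on
$\Or(r)$ other than the signed permutations \cite{Boumal,Jin}.  It is of
interest as the infinite-sample objective in dictionary learning and in
independent component analysis.  In those problems only an estimate of it is
available.  We ask how many observations are needed for the estimated landscape
to be free of traps as well.

We observe $x_t=\mu+Ds_t$ for $t=1,\dots,n$, where $\mu\in\R^r$ and the
invertible matrix $D$ are unknown.  The $s_t$ are independent copies of a vector
$s$ with independent coordinates satisfying
\begin{equation}
 \E s_j=0,\qquad \E s_j^2=1,\qquad \E e^{s_j^2/K^2}\le2,\qquad
 |\kappa_j|\ge\kappa>0,\quad\text{where }\kappa_j=\E s_j^4-3.
 \label{eq:model}
\end{equation}
Let $\widehat W$ be the inverse square root of the sample covariance matrix
(always normalized by $1/n$), and let $y_t=\widehat W(x_t-\bar x)$.  The sample
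fourth cumulant is the self-adjoint operator
\[
 \widehat TX=\frac1n\sum_{t=1}^n(y_t^\top Xy_t)\,y_ty_t^\top-(\tr X)I-2X,
 \qquad X\in\Sym_r.
\]
Let $\lambda_1,\dots,\lambda_r$ be its $r$ eigenvalues of largest modulus, with
orthonormal eigenmatrices $V_1,\dots,V_r$.  Joint approximate diagonalization of
eigenmatrices (JADE) \cite{CS} maximizes
\begin{equation}
 J(Q)=\sum_{a=1}^r\lambda_a^2\,\bigl|\diag(QV_aQ^\top)\bigr|^2,
 \qquad Q\in\Or(r).
 \label{eq:jade}
\end{equation}
The sources are recovered when $\Gamma(Q)=Q\widehat WD$ is close to a signed
permutation.  With infinitely many samples,
$J(Q)=\sum_{i,j}\kappa_j^2\,\Gamma(Q)_{ij}^4$, a weighted $\ell_4$ objective.

We also use the same contrast with one auxiliary coordinate.  For
$[\,v\ \ Q'\,]\in\Or(r+1)$ with first column $v$, put
\[
 J^+([\,v\ \ Q'\,])=w_0\norm{v}_4^4
 +\sum_{a=1}^r\lambda_a^2\,\bigl|\diag(Q'V_aQ'^\top)\bigr|^2,
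 \qquad w_0=\tfrac12\min_a\lambda_a^2.
\]
The last two lines of the table are proved in this paper.

\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Objective & Domain & Samples & Local maximizers \\
\midrule
$\norm{Q}_4^4$ & $\Or(r)$ & $n=\infty$ & all are global \cite{Boumal,Jin} \\
$J$ & $\Or(r)$ & $n\ge Cr^2$ & all recover every source \\
$J^+$ & $\Or(r+1)$ & $n\ge Cr^2$ & all are global and yield the maximizer of $J$ \\
\bottomrule
\end{tabular}
\end{center}

These statements do not follow by perturbing the first line uniformly.  At a
normalized Hadamard matrix the population ascent curvature is of order $1/r$.  A
single observation adds about $r^2/n$ to the sample fourth moment in its own
direction, which exceeds that curvature until $n$ is of order $r^3$.

\section{Related work}

Zhai et al.~\cite{Zhai} proposed $\ell_4$ maximization over $\Or(r)$ for
dictionary learning.  They showed that the global maximizers are accurate with
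order $r^2\log r$ samples, proved local convergence of a polar iteration, and
conjectured global convergence.  Boumal~\cite{Boumal} and Jin~\cite{Jin}
classified the local maximizers of the population objective.  Our test
directions are Jin's rank-two pivots, and Section~\ref{sec:max} is a weighted
and perturbed form of Jin's maximum-entry argument.  Global finite-sample
analyses on the sphere, where one atom is found at a time, include those of Sun,
Qu, and Wright~\cite{SQW} and of Bai, Jiang, and Sun~\cite{BJS}.  The latter
uses order $r^4$ samples, up to logarithms.

JADE is due to Cardoso and Souloumiac~\cite{CS}.  For its asymptotic theory in
fixed dimension see Miettinen et al.~\cite{MTNO}, and for convergence of
Jacobi-type algorithms to stationary points see Li, Usevich, and
Comon~\cite{LUC}.  In growing dimension, Auddy and Yuan~\cite{AY} proved that the
minimax error per direction is of order $\sqrt{r/n}$, with a lower bound that
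holds already for sub-Gaussian sources.  For sources with bounded moments, they
showed that estimators given by polynomials of logarithmic degree fail when
$n\le cr^2/\log^{10}r$.  They reached the quadratic threshold using modified
moment estimators, a dedicated initialization, and deflation.  Here we show that
the classical contrast reaches it from an arbitrary starting point.

The closest landscape result for a spectrally truncated tensor is that of
Kileel, Klock, and Pereira~\cite{KKP}, on the sphere.  It covers the points whose
objective value exceeds a multiple of the subspace error, and they show that
deterministic noise can create spurious maxima at low values.  For $n=Cr^2$ the
subspace error bound is a constant, while typical objective values are of order
$1/r$.  Thus almost the whole sphere lies outside that superlevel set.  We know
of no earlier result that controls all local maximizers of a contrast on
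$\Or(r)$ with $O(r^2)$ observations.

Averaging the Hessian over test directions, and adding dimensions to remove local
optima, are familiar from synchronization problems; see McRae and
Boumal~\cite{MB}.  Section~\ref{sec:prob} uses the leave-one-out resolvent
method~\cite{BS} and treats exceptional events in the spirit of
Warnke~\cite{Warnke}.  Variance bounds like \eqref{eq:variance} appear in the work
of Bryson, Vershynin, and Zhao~\cite{BVZ}.

\section{Main theorem}

\begin{theorem}[Local maxima of JADE]
\label{thm:main}
Assume \eqref{eq:model}.  There are $C,c>0$, depending only on $K$ and $\kappa$,
with the following property.  If $n\ge Cr^2$ and $\eps=r/\sqrt n$, then with
probability at least $1-Ce^{-c\sqrt r}$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the global maximizers of $J$ are the matrices $P\widehat Q$ with $P$ a signed
permutation, for a single $\widehat Q$ satisfying
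\[
 r^{-1/2}\norm{\Gamma(\widehat Q)-I}_F\le C\sqrt{r/n};
\]
\item for every local maximizer $Q$ of $J$ there is a signed permutation $P$ such
that every row of $\Gamma(Q)-P$ has norm at most $C\eps^{1/3}$; if $Q$ is not
global, then
\[
 \norm{\Gamma(Q)-P(I-2uu^\top)}_F\le C\eps^{2/3}
\]
for a unit vector $u$ with $\norm{u}_\infty\le C\eps^{1/3}$;
\item the local maximizers of $J^+$ are exactly the matrices $P(1\oplus\widehat Q)$
with $P$ a signed permutation of order $r+1$, and all of them are global;
\item from any point of $\Or(r)$, at most $Cr^4$ ascent steps along the gradient or
a top Hessian eigenvector lead to a point from which
$Q\leftarrow\polar\nabla J(Q)$ converges linearly to a global maximizer.  Every
local maximizer is such a point.
\end{enumerate}
\end{theorem}

The proof has a deterministic part and a probabilistic part.  Fix weights
$w_1,\dots,w_r\in[1,\rho]$.  A linear map $L$ from $\Sym_r$ to a Euclidean space is
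\emph{$\eps$-admissible} if, for all $x,y,z\in\R^r$,
\begin{align}
 \Bigl|\,|L\Diag z|^2-\sum_jw_jz_j^2\Bigr|&\le\eps|z|^2,
 \tag{A1}\label{A1}\\
 |L\Off(x\odot y)|&\le\frac{\eps}{\sqrt r}\,|x|\,|y|.
 \tag{A2}\label{A2}
\end{align}
Define
\[
 \phi(x)=\tfrac14|L(xx^\top)|^2,\qquad F(Q)=\sum_{i=1}^r\phi(q_i).
\]
The choice $L=\diag$ gives $F(Q)=\frac14\norm{Q}_4^4$.  For $Q\in\Or(r)$ and
skew-symmetric $\Omega$, let
\[
 G=\nabla F(Q),\qquad A=\tfrac12(Q^\top G+G^\top Q),\qquad
 \cH_Q(\Omega)=\left.\frac{d^2}{dt^2}F(Qe^{t\Omega})\right|_{t=0},
\]
where $\nabla$ is the Euclidean gradient.  The Riemannian gradient is $G-QA$.  We
call $Q$ \emph{$\eps$-stable} if
\begin{equation}
 \norm{G-QA}_F\le\eps,\qquad
 \cH_Q(\Omega)\le\frac{\eps}{r}\norm{\Omega}_F^2
 \quad\text{for all skew }\Omega.
 \label{eq:stable}
\end{equation}
Every local maximizer is $\eps$-stable.

\begin{theorem}[Deterministic classification]
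\label{thm:det}
There are $\eps_0,C>0$, depending only on $\rho$, such that for
$0<\eps\le\eps_0$ and every $\eps$-admissible $L$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the global maximizers of $F$ are the matrices $PQ_*$ with $P$ a signed
permutation, for a single $Q_*$ with $\norm{Q_*-I}_F\le C\eps$;
\item every $\eps$-stable $Q$ satisfies, after a signed permutation of its rows,
$\max_i|q_i-e_i|\le C\eps^{1/3}$ and one of the following:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $A\succ0$ and $\norm{Q-I}_F\le C\eps$, with $Q=Q_*$ if $Q$ is stationary;
\item $A$ has exactly one negative eigenvalue, and its unit eigenvector $u$
satisfies $\norm{Q-(I-2uu^\top)}_F\le C\eps^{2/3}$ and
$\norm{u}_\infty\le C\eps^{1/3}$;
\end{enumerate}
\item in both cases the map $\Phi=\polar\nabla F$ satisfies
$\norm{\Phi^k(Q)-Q_*}_F\le3\cdot2^{-k}$ for all $k\ge0$;
\item case \textup{(b)} does not occur if $w_j\ge\frac32w_1$ for all $j>1$.
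\end{enumerate}
\end{theorem}

Let $\widehat\Pi$ be the orthogonal projection of $\Sym_r$ onto the span of
$V_1,\dots,V_r$.

\begin{theorem}[Delocalization of the eigenmatrices]
\label{thm:prob}
In the setting of Theorem~\ref{thm:main}, with probability at least
$1-Ce^{-c\sqrt r}$ there is $O\in\Or(r)$ such that
$\norm{\widehat WD-O}\le C\sqrt{r/n}$ and the map
\[
 LX=\kappa^{-1}\widehat T\widehat\Pi(OXO^\top)
\]
is $C\eps$-admissible with weights $w_j=\kappa_j^2/\kappa^2$.  On the same event,
$\bigl|\min_a|\lambda_a|-\min_j|\kappa_j|\bigr|\le C\eps$.
\end{theorem}

Operator-norm perturbation theory gives \eqref{A2} only without the factor
$r^{-1/2}$.  Section~\ref{sec:edge} shows that Theorem~\ref{thm:det} needs this
factor, and that its case (b) can occur.

\section{First-order condition}

In this section and the next two, constants depend only on $\rho$, the map $L$ is
$\eps$-admissible, and $\eps$ is sufficiently small.  Put
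\[
 \ell(x,y)=L(x\odot y),\qquad \nu(x,y)=|x\circ y|+r^{-1/2}|x|\,|y|.
\]
Let $H$ be the symmetric matrix defined by
$z^\top Hz'=\ip{L\Diag z}{L\Diag z'}$.  By \eqref{A1}, $H=\Diag w+\Delta$ with
$\norm{\Delta}\le\eps$.  Since $x\odot y=\Diag(x\circ y)+\Off(x\odot y)$,
condition \eqref{A2} gives $|\ell(x,y)|\le C\nu(x,y)$ and
\begin{equation}
 \Bigl|\ip{\ell(x,y)}{\ell(x',y')}-\sum_jw_jx_jy_jx'_jy'_j\Bigr|
 \le C\eps\,\nu(x,y)\,\nu(x',y').
 \label{eq:basic}
\end{equation}
By Cauchy--Schwarz,
\begin{equation}
 \nu(x,y)\le2|x|\,|y|,\qquad r^{-1/2}|x|^2\le\norm{x}_4^2,\qquad
 \nu(x,x)\le2\norm{x}_4^2.
 \label{eq:nu}
\end{equation}
The last inequality makes the error in \eqref{eq:basic} small on flat vectors,
where the signal is also small.

Let $M=Q^{\circ2}$.  This matrix is doubly stochastic, so $\norm{M}\le1$ and
\begin{equation}
 \norm{M\Delta}\le\eps,\qquad |(MH)_{kl}-w_lM_{kl}|\le\eps.
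 \label{eq:MH}
\end{equation}
We have $\ip{\nabla\phi(x)}{v}=\ip{\ell(x,x)}{\ell(x,v)}$.  For a unit vector $x$,
\eqref{A2} therefore gives
\begin{equation}
 |\nabla\phi(x)-x\circ(Hx^{\circ2})|\le C\eps/\sqrt r.
 \label{eq:rowgrad}
\end{equation}
Summing squares over the rows gives $\norm{G-Q\circ(MH)}_F\le C\eps$.  At an
$\eps$-stable point it follows that
\begin{equation}
 \boxed{QA=Q\circ(MH)+N,\qquad A=A^\top,\qquad \norm{N}_F\le C\eps.}
 \label{eq:first}
\end{equation}

\section{Second-order formula}

Let $z_k$ be row $k$ of $Q\Omega$.  Since $\Omega^2=-\Omega^\top\Omega$ is
symmetric, at every $Q\in\Or(r)$
\begin{equation}
 \boxed{\cH_Q(\Omega)=\sum_k\nabla^2\phi(q_k)[z_k,z_k]-\tr(A\Omega^\top\Omega).}
 \label{eq:hess}
\end{equation}
Here $\nabla^2\phi(x)[v,v]=\ip{\ell(x,x)}{\ell(v,v)}+2|\ell(x,v)|^2$, and
\eqref{eq:basic} gives
\begin{equation}
 \Bigl|\nabla^2\phi(x)[v,v]-3\sum_jw_jx_j^2v_j^2\Bigr|\le C\eps|x|^2|v|^2.
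 \label{eq:euclid}
\end{equation}
In particular,
\begin{equation}
 \cH_Q(\Omega)\ge-\tr(A\Omega^\top\Omega)-C\eps\norm{\Omega}_F^2.
 \label{eq:crude}
\end{equation}

The pivot of \cite{Jin} at $(i,j)$ is, without its normalization,
$\Omega_{ij}=q_ie_j^\top-e_jq_i^\top$.  It satisfies
\begin{equation}
 (Q\Omega_{ij})_{kl}=\delta_{ki}\delta_{lj}-q_{kj}q_{il},\qquad
 \norm{\Omega_{ij}}_F^2=2(1-M_{ij}).
 \label{eq:pivot}
\end{equation}
Put $B=Q\circ(QA)$.  Its row sums are $\alpha_i=q_i^\top Aq_i=|\ell(q_i,q_i)|^2$
and its column sums are $\beta_j=A_{jj}$.  Expanding
$\Omega_{ij}^\top\Omega_{ij}$ gives
\begin{equation}
 \tr(A\Omega_{ij}^\top\Omega_{ij})=\alpha_i+\beta_j-2B_{ij}
 =\sum_{l\ne j}B_{il}+\sum_{k\ne i}B_{kj}.
 \label{eq:mult}
\end{equation}

\section{Main proof: the averaged pivot}

We prove Theorem~\ref{thm:det}.  Let $Q$ be $\eps$-stable.

\subsection{Entries of intermediate size}
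\label{sec:max}

Put $\eta=C_1\eps^{2/3}$, with $C_1\ge1$ fixed below.  Call an entry \emph{large}
if $M_{ij}\ge1-\eta$.  We claim that
\begin{equation}
 M_{ij}\le\rho\eta\quad\text{for every entry that is not large.}
 \label{eq:gap}
\end{equation}
Suppose not, and let $(i,j)$ maximize $h=w_jM_{ij}$ among the entries that are not
large.  Then $h>\rho\eta$, so $m=M_{ij}$ lies in $(\eta,1-\eta)$.  Hence row $i$ and
column $j$ contain no large entry, and
\[
 0\le\gamma:=\sum_{l\ne j}w_lM_{il}^2+\sum_{k\ne i}w_jM_{kj}^2\le2h(1-m).
\]
By \eqref{eq:MH}, \eqref{eq:first}, and Cauchy--Schwarz, the quantity
\eqref{eq:mult} is at most $\gamma+C\eps\sqrt{1-m}$.  Apply \eqref{eq:euclid} in
\eqref{eq:hess}, and keep only the terms from row $i$ and column $j$.  This gives
\[
 \cH_Q(\Omega_{ij})\ge3h(1-m)^2+(3m-1)\gamma-C\eps\sqrt{1-m}.
\]
The first two terms sum to at least $3h(1-m)^2$ if $m\ge1/3$, and to at least
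$h(1-m)(1+3m)$ if $m\le1/3$.  Both bounds are at least $m(1-m)^2$.  Stability now
implies $m(1-m)^{3/2}\le C\eps$, with $C$ independent of $C_1$.  On
$(\eta,1-\eta)$ the left side is at least $\eta^{3/2}/3$.  This is a contradiction
when $C_1$ is large, which proves \eqref{eq:gap}.

The large entries lie in distinct rows and columns.  A signed permutation of the
rows preserves $F$, $A$, and stability, so we may assume that the large entries
are diagonal and positive.  Let $S$ be their index set and $R$ its complement.
Let $Q'$ be $Q$ with the large entries replaced by zero.  Then \eqref{eq:first}
becomes
\begin{equation}
 QA=\Lambda+G',\qquad G'=Q'\circ(MH)+N,
 \label{eq:split}
\end{equation}
where $\Lambda$ is diagonal, $|\Lambda_{ii}-w_i|\le C\eta$ on $S$, and
$\Lambda_{ii}=0$ on $R$.  Moreover,
\begin{equation}
 |G'_{kl}|\le C\eta|Q'_{kl}|+|N_{kl}|,\qquad \norm{G'}\le C\sqrt\eta.
 \label{eq:Gprime}
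\end{equation}
The first bound follows from \eqref{eq:MH} and \eqref{eq:gap}.  For the second,
the absolute row and column sums of $Q'\circ(M\Diag w)$ are at most $C\sqrt\eta$,
and Schur's inequality gives
$\norm{Q'\circ(M\Delta)}\le\norm{Q'}\norm{M\Delta}\le2\eps$.  In particular,
$\norm{A}\le C$.

\subsection{Decoupling the rows without a large entry}

We will show that $R$ is empty.  A single pivot no longer suffices, because its
gain can be of order $1/r$ while its error bound is of order $\eps$.  Assume
$R\ne\emptyset$, and put
\[
 \sigma_k=\norm{q_k}_4^2,\qquad \Psi=\sum_{i\in R}\sigma_i^2,\qquad
 \theta=\norm{Q_{RS}}_F^2=\norm{Q_{SR}}_F^2=|R|-\norm{Q_{RR}}_F^2.
\]
We first prove that
\begin{equation}
 \Psi\ge\tfrac14,\qquad \theta\le C\eta\Psi.
 \label{eq:decouple}
\end{equation}
The matrix $QAQ^\top=(\Lambda+G')Q^\top$ is symmetric.  Comparing its $(R,S)$ block
with that of its transpose gives
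\[
 Q_{RS}(\Lambda_{SS}+G'_{SS})^\top
 =G'_{R\,\cdot}\,(Q_{S\,\cdot})^\top-Q_{RR}(G'_{SR})^\top.
\]
By \eqref{eq:Gprime}, the singular values of $\Lambda_{SS}+G'_{SS}$ are at least
$1/2$, and $\norm{G'_{SR}}_F\le C\eta\sqrt\theta+C\eps$.  Row $k$ of $MH$ has norm
at most $C\sigma_k$, so \eqref{eq:gap} gives
$\norm{G'_{R\,\cdot}}_F\le C\sqrt{\eta\Psi}+C\eps$.  Absorbing the term
$C\eta\sqrt\theta$, we obtain
\[
 \theta\le C(\eta\Psi+\eps^2).
\]
This also holds when $S=\emptyset$.  Since $\Psi\le|R|$, it implies
$\theta\le|R|/2$.  Cauchy--Schwarz on the block $Q_{RR}$ then gives
$\Psi\ge(|R|-\theta)^2/|R|^2\ge1/4$, and \eqref{eq:decouple} follows.

\subsection{Strict positivity of the average}

By \eqref{eq:stable} and \eqref{eq:pivot},
\begin{equation}
 \overline{\cH}:=\sum_{i\in R}\sum_{j=1}^rM_{ij}\,\cH_Q(\Omega_{ij})\le2\eps.
 \label{eq:avg}
\end{equation}
Put $a=\sum_{i\in R}\sum_jw_jM_{ij}^2$, so that $a\ge\Psi$.  We bound the three
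contributions of \eqref{eq:hess} to $\overline{\cH}$.

\paragraph{The pivot row.}
Write $x=q_i$.  Row $i$ of $Q\Omega_{ij}$ is $e_j-x_jx$.  Homogeneity gives
$\nabla^2\phi(x)x=3\nabla\phi(x)$ and $\nabla^2\phi(x)[x,x]\ge0$.  Hence
\begin{align*}
 \sum_jx_j^2\,\nabla^2\phi(x)[e_j-x_jx,\,e_j-x_jx]
 \ge{}&\ip{\ell(x,x)}{L\Diag x^{\circ2}}+2\sum_jx_j^2|\ell(x,e_j)|^2\\
 &-6\ip{\ell(x,x)}{\ell(x,x^{\circ3})}.
\end{align*}
Recall that $r^{-1/2}\le\sigma_i$.  By \eqref{A1} and \eqref{A2}, the first term is
at least $\sum_jw_jx_j^4-C\eps\sigma_i^2$.  By \eqref{eq:basic},
$|\ell(x,e_j)|^2\ge w_jx_j^2-C\eps(x_j^2+1/r)$, so the second term is at least
$2\sum_jw_jx_j^4-C\eps\sigma_i^2$.  By \eqref{eq:gap},
$|x^{\circ4}|\le\rho\eta\sigma_i$ and $|x^{\circ3}|\le\rho\eta$.  Thus
$\nu(x,x^{\circ3})\le2\rho\eta\sigma_i$, and the third term has modulus at most
$C\eta\sigma_i^2$.  The pivot rows contribute at least $3a-C\eta\Psi$ in total.

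\paragraph{The other rows.}
For $k\ne i$, row $k$ of $Q\Omega_{ij}$ is $-q_{kj}q_i$.  By \eqref{eq:basic} and
\eqref{eq:nu}, its term in \eqref{eq:hess} is at least
\[
 M_{kj}\ip{\ell(q_k,q_k)}{\ell(q_i,q_i)}\ge-C\eps M_{kj}\sigma_i\sigma_k.
\]
The matrix $MM^\top$ has norm at most one, the entries of its $(R,S)$ block sum to
at most $2\theta$, and all $\sigma_k\le1$.  These rows therefore contribute at
least
\[
 -C\eps\sum_{i\in R}\sum_k(MM^\top)_{ik}\sigma_i\sigma_k
 \ge-C\eps(\Psi+2\theta)\ge-C\eta\Psi.
\]

\paragraph{The multiplier term.}
Let $\omega_j=\sum_{i\in R}M_{ij}$.  By \eqref{eq:mult}, we must subtract
\[
 \sum_{i\in R}\alpha_i+\sum_j\omega_j\beta_j-2\sum_{i\in R}\sum_jM_{ij}B_{ij}.
\]
By \eqref{eq:basic}, the first sum is at most $a+C\eps\Psi$.  Since
$\sum_{j\in S}\omega_j=\sum_{j\in R}(1-\omega_j)=\theta$ and $|\beta_j|\le C$, the
second sum differs from $\sum_{j\in R}\beta_j$ by at most $C\theta$.  At entries
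that are not large, \eqref{eq:Gprime} gives
$|B_{kl}|\le C\eta M_{kl}+|q_{kl}N_{kl}|$.  Hence
\begin{gather*}
 \Bigl|\sum_{j\in R}\beta_j-\sum_{i\in R}\alpha_i\Bigr|
 =\Bigl|\sum_{S\times R}B_{kl}-\sum_{R\times S}B_{kl}\Bigr|
 \le C\eta\theta+C\eps\sqrt\theta,\\
 \sum_{i\in R}\sum_jM_{ij}|B_{ij}|\le C\eta\Psi+C\eps\sqrt\Psi.
\end{gather*}
By \eqref{eq:decouple}, each of these errors is at most $C\eta\Psi$.  The subtracted
quantity is thus at most $2a+C\eta\Psi$.

Adding the three contributions, we get
\[
 \boxed{\overline{\cH}\ge3a-2a-C\eta\Psi\ge\tfrac12\Psi\ge\tfrac18.}
\]
This contradicts \eqref{eq:avg}.  So $R=\emptyset$, and
$|q_i-e_i|^2=2(1-q_{ii})\le2\eta$ for every $i$.

\subsection{At most one reflection}

If square matrices $X,Y$ have all singular values at least $1/2$, then
\begin{equation}
 \norm{\polar X-\polar Y}_F\le2\norm{X-Y}_F.
 \label{eq:polar}
\end{equation}
This is standard.  With $U=\polar X$ and $V=\polar Y$, it follows by adding
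$\ip{X}{U-V}\ge\frac14\norm{U-V}_F^2$ and $\ip{Y}{V-U}\ge\frac14\norm{U-V}_F^2$.

Since $R=\emptyset$, \eqref{eq:split} and \eqref{eq:Gprime} give
\begin{equation}
 \norm{QA-\Diag w}\le C\sqrt\eta.
 \label{eq:QA}
\end{equation}
Every eigenvalue of $A$ therefore has modulus at least $1/2$.  Suppose that $u,u'$
are orthonormal eigenvectors with negative eigenvalues.  Then \eqref{eq:crude}
gives $\cH_Q(uu'^\top-u'u^\top)\ge1-C\eps$, contrary to stability.  Hence
$\sign A$ is $I$ or $I-2uu^\top$.

We have $\polar(QA)=Q\sign A$ and $\polar\Lambda=I$.  By \eqref{eq:polar} and
\eqref{eq:Gprime},
\[
 \norm{Q-\sign A}_F\le2\norm{G'}_F\le C\eta\norm{Q-I}_F+C\eps.
\]
If $A\succ0$, this gives $\norm{Q-I}_F\le C\eps$.  Otherwise it gives
$\norm{Q-(I-2uu^\top)}_F\le C\eta$, and comparing rows yields
$\norm{u}_\infty\le C\sqrt\eta$.  These are the estimates in (ii).

For (iv), assume case (b) and $w_j\ge\frac32w_1$ for $j>1$.  By \eqref{eq:QA}, $A$
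is within $C\sqrt\eta$ of $(I-2uu^\top)\Diag w$ in operator norm.  Take
$\Omega=ue_1^\top-e_1u^\top$.  Since $|u_1|\le C\sqrt\eta$,
\[
 \tr(A\Omega^\top\Omega)=u^\top Au+A_{11}-2u_1(Au)_1
 \le-\sum_jw_ju_j^2+w_1+C\sqrt\eta\le-\tfrac12+C\sqrt\eta.
\]
By \eqref{eq:crude}, this again contradicts stability.

\subsection{The global maximizer}
\label{sec:global}

Let $x,x'$ be unit vectors within distance $\tau\le1$ of $e_i$.  On the segment
between them, \eqref{eq:euclid} gives
$\norm{\nabla^2\phi-3w_ie_ie_i^\top}\le C(\tau+\eps)$.  Also
$|\ip{x-x'}{e_i}|\le\tau|x-x'|$, because $x-x'$ is orthogonal to $(x+x')/2$.  Hence
\begin{equation}
 |\nabla\phi(x)-\nabla\phi(x')|\le C(\tau+\eps)|x-x'|.
 \label{eq:lip}
\end{equation}
Let
\[
 \mathcal U_\tau=\bigl\{Q\in\Or(r):\ \max_i|q_i-e_i|\le\tau,\
 \norm{Q-I}_F\le3\bigr\}.
\]
By \eqref{eq:rowgrad}, $\norm{\nabla F(I)-\Diag(\diag H)}_F\le C\eps$.  For small
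$\tau$, \eqref{eq:lip} then shows that $\nabla F$ has singular values at least $1/2$
on $\mathcal U_\tau$.  By \eqref{eq:polar}, the map $\Phi$ is
$C(\tau+\eps)$-Lipschitz on $\mathcal U_\tau$ in Frobenius norm, and
$\norm{\Phi(I)-I}_F\le C\eps$.

Fix $\tau=\tau_0(\rho)$ so that the Lipschitz constant is at most $1/2$.  Then $\Phi$
is a contraction of $\mathcal B=\{Q\in\Or(r):\norm{Q-I}_F\le\tau_0\}$ into itself.
Its unique fixed point $Q_*$ there satisfies $\norm{Q_*-I}_F\le C\eps$.

Both $Q_*$ and our stable point $Q$ lie in $\mathcal U_\tau$ with
$\tau=C\eps^{1/3}$, and $\norm{Q-Q_*}_F\le3$.  Thus
$\norm{\Phi(Q)-Q_*}_F\le C\eps^{1/3}$, so $\Phi(Q)\in\mathcal B$, and (iii) follows.

Finally, let $Q$ be stationary, so that $G=QA$.  In case (a), $\Phi(Q)=Q$, and hence
$Q=Q_*$.  In case (b), Taylor's formula along a segment and \eqref{eq:euclid} give
\[
 F\bigl(Q(I-2uu^\top)\bigr)-F(Q)\ge-2u^\top Au-C\eps>0,
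\]
so $Q$ is not a global maximizer.  A global maximizer exists, and it is stationary
and stable.  This proves (i) and completes the proof of
Theorem~\ref{thm:det}.\qed

\section{The sample eigenmatrices}
\label{sec:prob}

In this section constants depend only on $K$ and $\kappa$.  Put $\eps=r/\sqrt n$
and $\delta=\sqrt{r/n}=\eps/\sqrt r$.  By enlarging the constant in the statements,
we may assume that $\eps$ is small and $r$ is large.

\subsection{Preliminary estimates}

Let $\xi=ss^\top-I$.  Its covariance operator on $\Sym_r$ is
\[
 \Sigma=2\,\Id+T,\qquad TX=\Diag(\kappa_1X_{11},\dots,\kappa_rX_{rr}).
\]
Let $\widehat\Sigma$ be the centered sample covariance of the
$\xi_t=s_ts_t^\top-I$.  To handle the centering, regard $g=(\xi,1)$ as a column
vector in $\Sym_r\oplus\R$, a space of dimension $d=r(r+1)/2+1$.  Put
\[
 \widehat\Xi=\frac1n\sum_tg_tg_t^\top,\qquad \Xi=\E gg^\top=\Sigma\oplus1.
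\]
Inner products are extended bilinearly to complex vectors.

The Hanson--Wright inequality \cite[Theorem~6.2.1]{Ver} shows that linear forms in
$g$ are subexponential:
\begin{equation}
 \E\exp\bigl(c|g^\top v|\bigr)\le2\qquad\text{for }|v|\le1.
 \label{eq:psi1}
\end{equation}
We use Theorem~1 of Adamczak et al.~\cite{ALPT}.  It states that if $n\ge d$
independent vectors in $\R^d$ satisfy \eqref{eq:psi1} and
$\PP\bigl(\max_t|g_t|>C\sqrt d\,(n/d)^{1/4}\bigr)\le e^{-\sqrt d}$, then their
empirical second-moment matrix is within $C'\sqrt{d/n}$ of its mean in operator
norm, with probability at least $1-2e^{-c\sqrt d}$.  The second hypothesis holds by
a union bound, since $|g|\le|s|^2+\sqrt r+1$ and $\E e^{|s|^2/K^2}\le2^r$.

Let $\widehat C$ be the centered sample covariance of the $s_t$.  Combining the
result just quoted with the usual sub-Gaussian mean and covariance bounds
\cite[Section~4.6]{Ver}, we have, with probability at least $1-Ce^{-cr}$,
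\begin{equation}
 \norm{\widehat\Xi-\Xi}\le C\eps,\qquad
 \norm{\widehat\Sigma-\Sigma}\le C\eps,\qquad
 \norm{\widehat C-I}+|\bar s|\le C\delta.
 \label{eq:op}
\end{equation}

\begin{lemma}
For $u\ge C\sqrt r$, and for every complex symmetric $d\times d$ matrix $B$,
\begin{align}
 \PP(|\diag\xi|>u)&\le3re^{-cu},\label{eq:diagtail}\\
 \E|g^\top Bg-\tr(\Xi B)|^2&\le Cr^3\norm{B}^2.\label{eq:variance}
\end{align}
\end{lemma}

\begin{proof}
We have $\PP(\max_js_j^2>u)\le2re^{-u/K^2}$.  With $\lambda=1/(2K^2u)$,
\[
 \E\exp\bigl(\lambda s_j^4\one_{\{s_j^2\le u\}}\bigr)
 \le1+\lambda\,\E s_j^4e^{s_j^2/(2K^2)}\le1+C\lambda.
\]
So the sum of these truncated fourth powers exceeds $u^2/4$ with probability at
most $\exp(C\lambda r-\lambda u^2/4)\le e^{-cu}$.  Since
$|\diag\xi|\le|s^{\circ2}|+\sqrt r$, this proves \eqref{eq:diagtail}.

For \eqref{eq:variance}, let $\norm{B}=1$.  Let $P_j$ project onto the matrices
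supported on row and column $j$, and put $h_j=P_jg$.  Then $g-h_j$ does not depend
on $s_j$, and $\sum_jP_j\preceq2\,\Id$.  The Efron--Stein inequality bounds the
variance by
\[
 \sum_j\E\bigl|2h_j^\top B(g-h_j)+h_j^\top Bh_j\bigr|^2.
\]
Here $|h_j|^2=(s_j^2-1)^2+2s_j^2\sum_{k\ne j}s_k^2$, so $\sum_j\E|h_j|^4\le Cr^3$.
Integrating first over $s_j$ gives
\[
 \E|h_j^\top B(g-h_j)|^2\le C\,\E(1+|s|^2)|P_jB(g-h_j)|^2
 \le C\,\E(1+|s|^2)\bigl(|P_jBg|^2+|h_j|^2\bigr).
\]
The sum over $j$ is at most $C\,\E(1+|s|^2)|g|^2\le Cr^3$.
\end{proof}

\subsection{A self-improving resolvent bound}

Let $\mathcal C$ be the circle $|\zeta-2|=\kappa/2$.  Its distance from the spectrum
of $\Sigma$ is at least $\kappa/2$.

\begin{lemma}
\label{lem:res}
With probability at least $1-Ce^{-c\sqrt r}$,
\[
 \bigl|\ip{\Off(x\odot y)}{(\widehat\Sigma-\zeta)^{-1}\Diag z}\bigr|\le C\delta
\]
for all $\zeta\in\mathcal C$ and all unit vectors $x,y,z\in\R^r$.
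\end{lemma}

\begin{proof}
Put $Y=(\Off(x\odot y),0)$, $Z=(\Diag z,0)$, $\mathcal P=\Id\oplus0$, and
\[
 \cR=(\widehat\Xi-\zeta\mathcal P)^{-1},\qquad
 \cR_0=(\Xi-\zeta\mathcal P)^{-1}.
\]
By the Schur complement formula, the quantity to be bounded is $|Y^\top\cR Z|$.
Note that
\[
 |Y|\le1,\qquad \norm{\cR_0}\le C,\qquad \Xi Y=2Y,\qquad Y^\top Z=0.
\]
By trilinearity, the supremum over $x,y,z$ is at most twice the maximum over three
$1/6$-nets of the sphere.  There are at most $13^{3r}$ such triples.

\paragraph{Case 1: $n\le r^3$.}
Here $\delta\ge1/r$.  Let $\cG$ be the event that
$\norm{\widehat\Xi-\Xi}\le C\eps$ and $\max_t|\diag\xi_t|\le C\sqrt r$.  By
\eqref{eq:op} and \eqref{eq:diagtail}, $\PP(\cG^c)\le Ce^{-c\sqrt r}$.  On $\cG$ we
have $|s_t|^2\le Cr$ and $|g_t|^2/n\le C\eps^2$ for all $t$.

Define $\cR_t$ like $\cR$, with the term $g_tg_t^\top/n$ omitted.  On $\cG$, all
these inverses exist for all $\zeta\in\mathcal C$ and have norm at most a constant
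$C_0$.  Put
\[
 a_t=g_t^\top\cR_tZ,\qquad b_t=Y^\top\cR_tg_t,\qquad
 \tau_t=g_t^\top\cR_tg_t/n.
\]
On $\cG$ we have $|\tau_t|\le C\eps^2\le1/2$, and the Sherman--Morrison formula gives
\begin{equation}
 Y^\top\cR Z=Y^\top\cR_tZ-\frac{a_tb_t}{n(1+\tau_t)},\qquad
 g_t^\top\cR Z=\frac{a_t}{1+\tau_t}.
 \label{eq:SM}
\end{equation}
Let $U=\sup_{\zeta,x,y,z}|Y^\top\cR Z|$ on $\cG$, and $U=\infty$ off $\cG$.  We will
prove that, for every $u>0$,
\begin{equation}
 \boxed{\PP\bigl(U>C\delta+u/2\bigr)\le Cr^4\,\PP(U>u)+e^{-r}.}
 \label{eq:boot}
\end{equation}
Start from $u=C_0$, for which $\PP(U>u)=\PP(\cG^c)$, and apply \eqref{eq:boot}
$\lceil\log_2r\rceil$ times.  Then $U\le2C\delta+C_0/r\le C'\delta$ outside an event
of probability at most $e^{C\log^2r}e^{-c\sqrt r}$, which proves the lemma in this
case.

To prove \eqref{eq:boot}, put $p=\PP(U>u)$.  We may assume $p\le\delta$, since the
claim is trivial otherwise.  Fix $\zeta,x,y,z$ and let $f=\one_{\cG}Y^\top\cR Z$, so
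that $|f|\le C_0$.

\emph{Influence of one observation.}
Suppose $U\le u$, and write $\cR Z=(X,x_0)$.  Then $\norm{X}_F$ and $|x_0|$ are at
most $C_0$, and $|v^\top(\Off X)v|\le u|v|^2$ for all real $v$.  Since
\[
 g_t^\top\cR Z=\ip{\diag\xi_t}{\diag X}+s_t^\top(\Off X)s_t+x_0,
\]
the second identity in \eqref{eq:SM} gives
\begin{equation}
 |a_t|\le m_u:=C(\sqrt r+ru)\qquad\text{on }\{U\le u\}.
 \label{eq:influence}
\end{equation}

\emph{Fluctuations.}
Let $f^{(t)}$ be $f$ with $s_t$ replaced by an independent copy $s_t'$.  Let $\cE_t$
be the event that $U\le u$ for both the original and the modified sample.  With
$\cF_t=\sigma(s_1,\dots,s_t)$, we have $f-\E f=\sum_t\E[f-f^{(t)}\mid\cF_t]$.  Put
\[
 D_t=n(f-f^{(t)})\one_{\cE_t},\qquad d_t=\E[D_t\mid\cF_t],\qquad
 V=2C_0\sum_t\PP(\cE_t^c\mid\cF_t).
\]
Then
\[
 |f-\E f|\le\frac1n\Bigl|\sum_td_t\Bigr|+V.
\]
The variable $V$ does not depend on $\zeta,x,y,z$.  Markov's inequality gives
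$\PP(V>\delta)\le4C_0np/\delta\le Cr^4p$.

Exchanging $s_t$ and $s'_t$ changes the sign of $D_t$, so
$\E[D_t\mid\cF_{t-1}]=0$.  Define $\chi_t=|a_tb_t|$ if $\cR_t$ exists,
$\norm{\cR_t}\le C_0$, and $|a_t|\le m_u$, and $\chi_t=0$ otherwise.  Define
$\chi'_t$ in the same way from $s'_t$.  By \eqref{eq:SM} and \eqref{eq:influence},
$|D_t|\le4\max(\chi_t,\chi'_t)$.

Condition on the observations other than $s_t$ and $s'_t$.  If
$\norm{\cR_t}\le C_0$, then $a_t$ and $b_t$ are subexponential by \eqref{eq:psi1}.
Since $\chi_t\le m_u|b_t|$, H\"older's inequality bounds the conditional mean of
$\chi_t^2e^{4\lambda\chi_t}$ by $C$ whenever $0<\lambda\le c/m_u$.  By Jensen's
inequality, for such $\lambda$,
\[
 \E\bigl[e^{\pm\lambda\operatorname{Re}d_t}\mid\cF_{t-1}\bigr]
 \le1+\lambda^2\,\E\bigl[|D_t|^2e^{\lambda|D_t|}\mid\cF_{t-1}\bigr]
 \le e^{C\lambda^2}.
\]
The same holds for the imaginary part.  Take $\lambda=\min(\delta,c/m_u)$, so that
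$n\lambda^2\le r$.  Chernoff's bound shows that, with probability at least
$1-e^{-10r}$,
\begin{equation}
 \frac1n\Bigl|\sum_td_t\Bigr|\le\frac{Cr}{n\lambda}
 \le C\Bigl(\delta+\frac{r^{3/2}}n+\frac{r^2u}n\Bigr)\le C(\delta+\eps^2u).
 \label{eq:fluct}
\end{equation}

\emph{The mean.}
On $\cG$ we have $Y^\top(\widehat\Xi-\zeta\mathcal P)\cR Z=Y^\top Z=0$.  By
\eqref{eq:SM} and exchangeability,
\[
 \zeta\,\E f=\E\left[\one_{\cG}\,\frac{(Y^\top g_1)\,a_1}{1+\tau_1}\right].
\]
The event $\cG_1=\{\norm{\cR_1}\le C_0\}$ contains $\cG$ and is independent of the
first observation.  On it, $\bar\tau=\tr(\Xi\cR_1)/n$ has modulus at most
$C\eps^2\le1/2$.  Also on $\cG_1$, the conditional second moment of
$(Y^\top g_1)a_1$ is at most $C$ by \eqref{eq:psi1}, and that of $\tau_1-\bar\tau$
is at most $Cr^3/n^2\le C\delta^2$ by \eqref{eq:variance}.

By Cauchy--Schwarz we may therefore replace $\tau_1$ by $\bar\tau$, and then $\cG$
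by $\cG_1$, at a total cost $C\delta+C\,\PP(\cG^c)^{1/2}\le C\delta$.  Integrating
over the first observation and using $\Xi Y=2Y$, we obtain
\[
 \left|\zeta\,\E f-\E\left[\one_{\cG_1}\frac{2\,Y^\top\cR_1Z}{1+\bar\tau}\right]\right|
 \le C\delta.
\]
By \eqref{eq:SM},
$\E|\one_{\cG_1}Y^\top\cR_1Z-f|\le C/n+C\,\PP(\cG^c)\le C\delta$.  It follows that
$|\zeta-2|\,|\E f|\le C\delta+C\eps^2\,\E|f|$.  Since $\E|f|\le u+C_0p$ and
$p\le\delta$,
\begin{equation}
 |\E f|\le C(\delta+\eps^2u).
 \label{eq:mean}
\end{equation}

Apply \eqref{eq:fluct} and \eqref{eq:mean} to all triples in the nets and to all
points of a $\delta$-net of $\mathcal C$.  The latter has at most $Cr$ points, and
$\cR$ is $C_0^2$-Lipschitz in $\zeta$ on $\cG$.  Outside an event of probability at
most $e^{-r}+\PP(V>\delta)+\PP(\cG^c)$, we get $U\le C(\delta+\eps^2u)$.  Since
$\PP(\cG^c)\le p$ and $C\eps^2\le1/2$, this proves \eqref{eq:boot}.

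\paragraph{Case 2: $n>r^3$.}
Now $\eps^2\le\delta\le1/r$.  On the event \eqref{eq:op}, $\cR$ is within $C\eps^2$
of $\cR_0-\cR_0(\widehat\Xi-\Xi)\cR_0$.  The operator $\cR_0$ preserves diagonal
matrices, and $\cR_0Y=Y/(2-\zeta)$.  It therefore suffices to bound the average of
the independent centered variables $(Y^\top g_t)(Z^\top g_t)$ by $C\delta$,
uniformly over real unit vectors $x,y,z$.

Multiply the $t$-th variable by the indicator of $|\diag\xi_t|\le c_1/\delta$, with
$c_1$ a small constant.  By \eqref{eq:diagtail}, no variable changes outside an
event of probability $3nre^{-cc_1/\delta}\le Ce^{-c'r}$, and the means change by at
most $C\delta$.  A truncated variable $\chi$ satisfies
$\delta|\chi|\le c_1|Y^\top g_t|$.  As in Case~1, \eqref{eq:psi1} gives
$\E e^{\pm\delta(\chi-\E\chi)}\le e^{C\delta^2}$.  Since $n\delta^2=r$, the average
exceeds $C\delta$ in modulus with probability at most $e^{-10r}$.  A union bound
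over the nets finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prob}}

Work on the events of \eqref{eq:op} and Lemma~\ref{lem:res}.  Since
$\widehat WD\widehat CD^\top\widehat W=I$, we have $\widehat WD=O\widehat C^{-1/2}$
with $O$ orthogonal, and $\norm{\widehat WD-O}\le C\delta$.  Conjugating by $O$, we
may take $y_t=\widehat C^{-1/2}(s_t-\bar s)$.

We first remove the whitening.  The operator $\widehat T+2\,\Id$ is the centered
sample covariance of the matrices $y_ty_t^\top$.  Let $\norm{X}_F=1$ and
$X'=\widehat C^{-1/2}X\widehat C^{-1/2}$.  Then $\norm{X'-X}_F\le C\delta$ and
\[
 y_t^\top Xy_t=s_t^\top Xs_t+s_t^\top(X'-X)s_t-2\bar s^\top X's_t+\bar s^\top X'\bar s.
\]
By \eqref{eq:op}, the sample standard deviations of the four terms are at most $C$,
$C\delta$, $C\delta$, and $0$.  Hence
\[
 \norm{\widehat T+2\,\Id-\widehat\Sigma}\le C\delta,\qquad
 \norm{\widehat T-T}\le C\eps.
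\]
By Weyl's inequality, $\lambda_1,\dots,\lambda_r$ are within $C\eps$ of the $\kappa_j$
in some order, and the other eigenvalues of $\widehat T$ have modulus at most
$C\eps$.  So $\norm{\widehat T\widehat\Pi-T}\le C\eps$, which gives \eqref{A1}.

For \eqref{A2}, use
\[
 \widehat\Pi=\Id+\frac1{2\pi\mathrm i}\oint_{\mathcal C}
 (\widehat T+2-\zeta)^{-1}\,d\zeta.
\]
The integrand is within $C\delta$ of $(\widehat\Sigma-\zeta)^{-1}$.  Let $\Pi$
project onto the diagonal matrices, and let $Y=\Off(x\odot y)$ with $x,y$ unit
vectors.  Lemma~\ref{lem:res} gives $\norm{\Pi\widehat\Pi Y}_F\le C\delta$.  The
same contour formula gives $\norm{\widehat\Pi-\Pi}\le C\eps\le1/2$.  Therefore
\[
 \norm{\widehat\Pi Y}_F
 \le\norm{\Pi\widehat\Pi Y}_F+\norm{(\widehat\Pi-\Pi)\widehat\Pi Y}_F
 \le C\delta+\tfrac12\norm{\widehat\Pi Y}_F.
\]
As $\norm{\widehat T}\le C$ and $\delta=\eps/\sqrt r$, this proves \eqref{A2}.\qed

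\subsection{Proof of Theorem~\ref{thm:main}}

With $L$ as in Theorem~\ref{thm:prob},
\[
 J(Q)=4\kappa^2F(QO),\qquad \norm{\Gamma(Q)-QO}_F\le C\eps.
\]
The weights lie in $[1,\rho]$ with $\rho=\rho(K,\kappa)$.  Parts (i) and (ii) now
follow from Theorem~\ref{thm:det}.

For (iii), index $\R^{r+1}$ by $0,\dots,r$, and let $X'$ be the lower right
$r\times r$ block of $X\in\Sym_{r+1}$.  The map
$L^+X=(X_{00},\,\kappa w_0^{-1/2}LX')$ is $C\eps$-admissible with weights $1$ and
$\kappa_j^2/w_0\in[3/2,C]$.  Its objective $F^+$ satisfies
$J^+(Q)=4w_0F^+(Q(1\oplus O))$.  By Theorem~\ref{thm:det}(ii) and (iv), every local
maximizer of $F^+$ is a signed row permutation of one global maximizer $Q^+_*$ near
$I$.

Conjugation by $(-1)\oplus I$ preserves $F^+$ and the distance to $I$, so it fixes
$Q^+_*$.  Hence $Q^+_*=1\oplus Q'$ for some $Q'\in\Or(r)$.  Since
$J^+(1\oplus Q)=w_0+J(Q)$, the matrix $Q'O^\top$ maximizes $J$.  This proves (iii).

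For (iv), note that $L$ is also $\eps_0$-admissible.  We have $0\le F\le Cr$ and
$\norm{G}\le\norm{Q}\norm{MH}+C\eps\le C$ on $\Or(r)$.  Let $\norm{\Omega}_F=1$.
Then $\Omega^2$ and $\Omega^3$ have nuclear norm at most one, so the second and
third derivatives of $t\mapsto F(Qe^{t\Omega})$ are bounded by $C$.

Consider \eqref{eq:stable} with $\eps_0$ in place of $\eps$.  If the first condition
fails, a gradient step of length $c\eps_0$ gains at least $c'\eps_0^2$.  If the
second fails, a step of length $c\eps_0/r$ along a top Hessian eigenvector, with the
sign that makes the first derivative nonnegative, gains at least $c'(\eps_0/r)^3$.
An $\eps_0$-stable point is thus reached within $Cr^4$ steps, and
Theorem~\ref{thm:det}(iii) applies.\qed

\section{Edge cases and degeneracies}
\label{sec:edge}

\begin{enumerate}[label=\textup{(\alph*)}]
\item \textbf{The scale $r^{-1/2}$ in \eqref{A2} is sharp.}
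Let $H_0\in\Or(r)$ be a normalized Hadamard matrix, and put
\[
 LX=\Bigl(\diag X,\ \frac2{\sqrt r}\diag\bigl(H_0(\Off X)H_0^\top\bigr)\Bigr).
\]
Then \eqref{A1} holds with unit weights and no error.  The vector
$\diag(H_0\Off(x\odot y)H_0^\top)$ is $H_0x\circ H_0y$ minus its mean, so
\eqref{A2} holds with $\eps=2$.  Up to an additive constant,
\[
 F(Q)=\tfrac14\norm{Q}_4^4+\tfrac1r\norm{QH_0^\top}_4^4.
\]
Both terms are stationary at $H_0$, and
$\cH_{H_0}(\Omega)=(2/r-4/r)\norm{\Omega}_F^2$.  So the flat matrix $H_0$ is a strict
local maximizer.

\item \textbf{Reflected maximizers occur.}
For $0<t\le1$, let $LX=\diag X-(t/r)(\Off X)\one$, where $\one$ is the all-ones
vector.  This map is $2t$-admissible with unit weights, and
\[
 \phi(x)=\frac14\sum_j\Bigl(\Bigl(1+\frac tr\Bigr)x_j^2-\frac tr\,x_j\ip{x}{\one}\Bigr)^2.
\]
Let $u=\one/\sqrt r$ and $Q=I-2uu^\top$.  By permutation symmetry, $G$ is a linear
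combination of $I$ and $uu^\top$, so $Q$ is stationary.  The diagonal entries of $G$
are $1+O(1/r)$ and the others are $-t/(2r)+O(1/r^2)$.  Hence
$A=I-(2-t/2)uu^\top+O(1/r)$ in operator norm.  If $v\perp q_i$, then
$|v_i|\le2|v|/\sqrt r$, and differentiation gives
$\nabla^2\phi(q_i)[v,v]=O(|v|^2/r)$.  Since
$|\Omega u|^2\le\frac12\norm{\Omega}_F^2$,
\[
 \cH_Q(\Omega)\le\bigl(-t/4+C/r\bigr)\norm{\Omega}_F^2.
\]
Thus $Q$ is a strict local maximizer once $t>4C/r$.  A perturbation with $\eps$ of
order $1/r$ can therefore create a nonglobal local maximizer of the $\ell_4$
objective.  By Theorem~\ref{thm:det}, approximate reflections remain the only
nonglobal ones up to $\eps=\eps_0$.

\item \textbf{Dictionary learning.}
Let $s_j$ be the product of a Bernoulli$(\vartheta)$ variable and an independent
$N(0,1/\vartheta)$ variable.  Then $\kappa_j=3(1-\vartheta)/\vartheta$.  For fixed
$\vartheta\in(0,1)$, Theorem~\ref{thm:main} covers the model of \cite{Zhai}, with
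any invertible dictionary and $n\ge C(\vartheta)r^2$.

\item \textbf{Signs, skewness, and ties.}
The kurtoses enter the weights only through their squares, and they may coincide.
The sources need not be symmetric.  The operator $\Sigma$ may be singular, as it is
for Rademacher sources.

\item \textbf{Uniform error over the sources.}
By \eqref{eq:lip} and \eqref{eq:rowgrad}, the map
$x\mapsto\nabla\phi(x)/|\nabla\phi(x)|$ is a contraction on a spherical cap of fixed
radius around $e_i$, and it moves $e_i$ by at most $C\eps/\sqrt r$.  Iterating it on
each row of any local maximizer of $J$ therefore estimates every unmixing direction
with error $C\sqrt{r/n}$.
\end{enumerate}

\section{Proof scope and technical checks}

\begin{enumerate}[label=\arabic*.]
\item \textbf{The contrast:} $J$ uses the $r$ leading eigenmatrices, as in
\cite{CS}.  Some implementations use all $r(r+1)/2$ of them.  The proof of
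\eqref{A2} depends on the truncation, and we make no claim for that variant.
\item \textbf{One sample:} the same observations give the mean, the whitening, and
the cumulant.  The constants do not depend on $D$ or on its condition number.
\item \textbf{Reflections:} the example in Section~\ref{sec:edge}(b) is
deterministic.  We do not decide whether the random contrast $J$ has reflected
local maximizers.  If it does, they recover every source, the polar iteration
corrects them, and they are absent from $J^+$.
\item \textbf{Optimality:} the lower bounds on error and sample size are those of
\cite{AY}.  The quadratic one concerns low-degree polynomial estimators and is not
information-theoretic.
\item \textbf{Algorithms:} Theorem~\ref{thm:main}(iv) uses all tangent directions.
We do not analyze Jacobi sweeps, which use only coordinate rotations.
\item \textbf{External inputs:} apart from textbook inequalities, the proof uses
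only the covariance estimate of \cite{ALPT} quoted in Section~\ref{sec:prob}.
\end{enumerate}

\end{document}
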